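\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}

\begin{abstract}
We study how much data is needed to construct a stochastic bisimulation function (SBF) between an \emph{unknown} discrete-time stochastic control system and its finite Markov decision process (MDP). For a system of dimension $n$ and an MDP with $K$ states, the scenario approach of Lavaei, Soudjani, Frazzoli and Zamani simulates on the order of $(\varepsilon_1^{-n}+K)\varepsilon_1^{-2}$ transitions per input, where $\varepsilon_1$ is the margin in the SBF conditions. Suppose that the transition kernel has a density, bounded by a known constant $C$, with respect to a known distribution. We show that, for a bounded template with a fixed number of coefficients, $(C+\sqrt{CK})\varepsilon_1^{-2}$ transitions per input then suffice, up to constant and logarithmic factors. No Lipschitz continuity is required. As in the earlier work, the simulator must be able to replay a noise realization from different states. Our SBF is the solution of a scenario convex program plus a non-negative correction. The correction depends on the unknown dynamics, but it vanishes at the prescribed initial states, so the closeness guarantee remains explicit. In the worst case over state sets and templates, our bound is optimal up to logarithmic factors among all adaptive procedures that certify such a corrected function. Without a correction, we prove that order $\varepsilon_1^{-n-2}$ transitions can be necessary, even with Lipschitz constraints and bounded densities.
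\end{abstract}

\title[Data-Driven Certification of MDP Abstractions]{Near-Optimal Data-Driven Certification of MDP Abstractions under Bounded Transition Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Controllers for stochastic systems with continuous state sets are often designed on a finite Markov decision process (MDP) obtained by partitioning the state set. Such a design carries over to the original system once the trajectories of the two models are known to stay close with high probability. A \emph{stochastic bisimulation function} (SBF) proves this closeness through two inequalities, which must hold for every concrete state, abstract state and input.

For known dynamics, there is a mature theory of finite abstractions and their errors \cite{APLS08,SA13} and of bisimulation functions \cite{JP09}; see the survey \cite{LSAZ22}. For unknown dynamics, Lavaei, Soudjani, Frazzoli and Zamani \cite[Theorem 5.1]{LSFZ23} search for an SBF within a parametric template by solving a scenario convex program (SCP). Following \cite{MSL15}, they use a Lipschitz constant $\mathscr L$ to extend the inequalities from sampled states to all states. For a margin $\varepsilon_1$ and a confidence $1-\beta$, this takes order $(\mathscr L/\varepsilon_1)^n$ states in dimension $n$. Each of these, and each of the $K$ abstract states, is simulated order $\beta^{-1}\varepsilon_1^{-2}$ times per input.

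Our main contribution is to remove the dimension from the exponent of $\varepsilon_1$, and to replace $K$ by $\sqrt K$, for systems whose transition densities have a known bound $C$. The idea is to let the template violate its inequalities on a set that the noise makes hard to hit. Adding the violation to the template then yields a function that satisfies both inequalities \emph{everywhere}. This correction need not be computed, because it vanishes at the initial states. Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Result & Hypothesis & Certified SBF & Transitions per input\\
\midrule
\cite{LSFZ23} & Lipschitz & template & $(\varepsilon_1^{-n}+K)\,\varepsilon_1^{-2}\beta^{-1}$\\
Theorem~\ref{thm:main}(ii) & Lipschitz & template & $(\varepsilon_1^{-n}+K)\,\varepsilon_1^{-2}$\\
Theorem~\ref{thm:main}(i) & density $\le C$ & corrected & $(C+\sqrt{CK})\,\varepsilon_1^{-2}$\\
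\bottomrule
\end{tabular}
\medskip
\caption{Sample sizes for bounded templates. Logarithmic factors are omitted, as are constants depending on the state set, the template and $\mathscr L$.}
\label{tab}
\end{table}

The same theorem interpolates between the last two rows. For Lipschitz constraints and a fixed uniform grid, the exponent is $d+2$ if all but $d$ coordinates of the successor have a bounded joint density. We also prove two worst-case lower bounds for adaptive procedures. The last row of the table is optimal up to logarithmic factors (Theorem~\ref{thm:lower}). The exponent $n+2$ cannot be lowered if the template itself has to be an SBF, even under a density bound (Theorem~\ref{thm:template}). All proofs are collected in the Appendix.

The Lipschitz argument of \cite{LSFZ23} is also used for barrier certificates \cite{SLSZ24} and simulation-gap functions \cite{SLJ26}, and the recent survey \cite{SAG26} points to its exponential cost as a limitation. The compositional approach of \cite{Lav23} reduces this cost for networks, whereas we assume no interconnection structure. Guarantees without Lipschitz constants are given in \cite{PAC25}, but for one-step safety. The methods of \cite{NMSA26,ZS26} estimate transition probabilities of an abstraction, which is a different task from certifying an SBF. A coverage condition is combined with scenario theory in \cite{KM26} to bound the risk that a Lyapunov inequality fails for a deterministic plant. In comparison, we obtain inequalities valid at all states, and we must handle a pair of systems driven by the same noise, for which only the marginal laws are controlled.

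Several ingredients come from other areas. Bounded densities are used to randomize dynamic programming in \cite{Rus97}, and to turn average Bellman errors into performance bounds in \cite{Mun07}. Our correction is essentially one step of value iteration. Sampling many states coarsely and few states accurately is Levin's work investment strategy \cite[Section 8.2.4]{Gol17}. Finding a violated pair by a birthday argument appears in monotonicity testing \cite{FLN02}. The instance behind Theorem~\ref{thm:lower} is a problem of detecting hidden correlations by adaptive queries, a type of problem studied in \cite{CLS14}.

\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $s^+=\max\{s,0\}$, and $\operatorname{osc}g=\sup g-\inf g$. For measures, $\nu\le C\mu$ means that $\nu(A)\le C\mu(A)$ for every Borel set $A$. All maps are Borel measurable.

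\subsection{Discrete-Time Stochastic Control Systems}
\begin{definition}
A discrete-time stochastic control system (dt-SCS) is a tuple $\Psi=(X,U,\varsigma,f)$. Here $X\subset\R^n$ is a compact state set, $U$ is a set of $m$ inputs, $\varsigma$ is an i.i.d.\ noise sequence, and the $X$-valued map $f$ defines the evolution
\[
x(k+1)=f(x(k),\nu(k),\varsigma(k)),\qquad \nu(k)\in U.
\]
\end{definition}
We denote the law of $f(x,u,\varsigma)$ by $\mathsf T(\cdot\,|\,x,u)$. Neither $f$ nor the law of the noise is known. A simulator holds independent hidden noise realizations $\varsigma_1,\varsigma_2,\dots$ and answers a query $(x,u,z)$ with $f(x,u,\varsigma_z)$. Each query counts as one \emph{transition}. The same realization may be used from different states, as the empirical constraints of \cite[Section 4]{LSFZ23} also require.

\subsection{Finite Markov Decision Processes}
Partition $X$ into $K$ Borel cells and choose a representative point in each. Let $\hat X$ be the set of representatives, and let $\Pi:X\to\hat X$ map each state to the representative of its cell. The finite MDP of $\Psi$ is $\hat\Psi=(\hat X,U,\varsigma,\hat f)$, where $\hat f(\hat x,u,\varsigma)=\Pi(f(\hat x,u,\varsigma))$.

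\section{Stochastic Bisimulation Functions}

We use the notion of \cite[Definition 3.1]{LSFZ23}.

\begin{definition}
A function $\mathcal V$ on $X\times\hat X$ is an SBF between $\hat\Psi$ and $\Psi$ with constants $\alpha>0$ and $\psi\ge0$ if, for all $x\in X$, $\hat x\in\hat X$ and $u\in U$,
\begin{align}
\alpha\|x-\hat x\|^2&\le\mathcal V(x,\hat x),\label{sbf1}\\
\EE\,\mathcal V\big(f(x,u,\varsigma),\hat f(\hat x,u,\varsigma)\big)&\le\mathcal V(x,\hat x)+\psi.\label{sbf2}
\end{align}
\end{definition}

The next result is standard \cite{Kus67}, \cite[Theorem 3.4]{LSFZ23}. It is the maximal inequality for the non-negative supermartingale $\mathcal V(x(k),\hat x(k))+\psi(\mathcal T-k)$, $0\le k\le\mathcal T$.

\begin{theorem}\label{thm:close}
Let $\mathcal V$ be an SBF with constants $\alpha,\psi$. Start $\Psi$ and $\hat\Psi$ at $a$ and $\hat a$, and drive them by the same noise and the same non-anticipating inputs. Then, for every $\varepsilon>0$ and every horizon $\mathcal T$,
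\[
\PP\Big\{\max_{0\le k\le\mathcal T}\|x(k)-\hat x(k)\|\ge\varepsilon\Big\}\le\frac{\mathcal V(a,\hat a)+\psi\mathcal T}{\alpha\varepsilon^2}.
\]
\end{theorem}

The bound involves $\mathcal V$ only through three numbers, which motivates our problem.

\begin{problem}
Given $(a,\hat a)\in X\times\hat X$ and $\beta\in(0,1)$, use as few transitions as possible to construct, with confidence $1-\beta$, an SBF $\mathcal V$ for which $\alpha$, $\psi$ and $\mathcal V(a,\hat a)$ are known.
\end{problem}

\section{Data-Driven Construction of SBF}

\subsection{Templates and Their Correction}
Fix a template $\mathcal S_q(x,\hat x)=\sum_{l=1}^r q_lb_l(x,\hat x)$ with bounded basis functions $b_l$. The vector $\Phi=[\alpha;\psi;q]$ ranges over a compact convex set $\Theta$ on which $\alpha>0$ and $\psi\ge0$. Put
\begin{align*}
g_1(x,\hat x,\Phi)&=\alpha\|x-\hat x\|^2-\mathcal S_q(x,\hat x),\\
g_2(x,\hat x,u,\Phi)&=\EE\,\mathcal S_q\big(f(x,u,\varsigma),\hat f(\hat x,u,\varsigma)\big)-\mathcal S_q(x,\hat x)-\psi,\\
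G_\Phi(x,\hat x)&=\max\Big\{g_1(x,\hat x,\Phi),\ \max_{u\in U}g_2(x,\hat x,u,\Phi)\Big\}.
\end{align*}
The robust convex program (RCP) of \cite{LSFZ23}, restricted to $\Theta$, is
\[
\Upsilon_R^*=\min\big\{\Upsilon:\ \Phi\in\Theta,\ G_\Phi(x,\hat x)\le\Upsilon\ \text{for all }(x,\hat x)\in X\times\hat X\big\}.
\]
It has $c=\dim\Theta+1$ free decision variables.

\begin{assumption}\label{as:bound}
Constants $B,\mathcal Q>0$ and $\mathscr L\in(0,\infty]$ are known such that, for all $\Phi\in\Theta$:
\begin{itemize}
\item $\operatorname{osc}\mathcal S_q\le B/2$ and $\alpha\operatorname{diam}(X)^2\le B/2$;
\item $\operatorname{Var}\mathcal S_q(f(x,u,\varsigma),\hat f(\hat x,u,\varsigma))\le\mathcal Q$ for all $x,\hat x,u$;
\item $g_1$ and $g_2$ are $\mathscr L$-Lipschitz in $x$.
\end{itemize}
\end{assumption}

The value $\mathscr L=\infty$ means that no continuity is assumed, and we set $\infty\cdot0=0$. Since $B$ does not depend on the dynamics and $\mathcal Q=B^2/16$ is always valid, Assumption~\ref{as:bound} can be met without any knowledge of $f$. From now on, fix a margin $\varepsilon_1\in(0,B]$ and put $\tau=\varepsilon_1/4$.

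\begin{definition}\label{def:corr}
A \emph{corrected SBF} for $\Phi=[\alpha;\psi;q]$ is an SBF $\mathcal V$ with constants $\alpha,\psi$ such that $\mathcal V\ge\mathcal S_q$ everywhere and $\mathcal V=\mathcal S_q$ wherever $G_\Phi\le-\varepsilon_1$.
\end{definition}

Our candidate is
\begin{equation}\label{eq:V}
\mathcal V_\Phi=\mathcal S_q+h_\Phi,\qquad h_\Phi=(G_\Phi+3\tau)^+ .
\end{equation}
The next lemma shows that the violation only has to be small on average after one step.

\begin{lemma}\label{lem:corr}
If $\EE\,h_\Phi(f(x,u,\varsigma),\hat f(\hat x,u,\varsigma))\le3\tau$ for all $x,\hat x,u$, then $\mathcal V_\Phi$ is a corrected SBF for $\Phi$.
\end{lemma}

\subsection{Sampling Distributions}
The user selects probability distributions $\mu$ on $X$ and $\hat\mu$ on $\hat X$, and a constant $C\ge1$.

\begin{definition}\label{def:cov}
A random pair $(y,\hat y)\in X\times\hat X$ is \emph{covered} if it can be coupled with a pair $(y',\hat y')\in X\times\hat X$ such that
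\begin{gather}
\operatorname{law}(y')\le C\mu,\qquad\operatorname{law}(\hat y')\le C\hat\mu,\label{eq:dom}\\
\EE\min\{B,\mathscr L\|y-y'\|\}\le\tau,\qquad B\,\PP\{\hat y\ne\hat y'\}\le\tau.\label{eq:near}
\end{gather}
\end{definition}

\begin{assumption}\label{as:cov}
For all $x,\hat x,u$, the pair $(f(x,u,\varsigma),\hat f(\hat x,u,\varsigma))$ is covered.
\end{assumption}

The two successors share their noise and may be strongly dependent, which is why \eqref{eq:dom} bounds only the marginals. Part (a) of the next lemma shows that Assumption~\ref{as:cov} can always be met in the Lipschitz setting of \cite{LSFZ23}. The other parts show how noise reduces $C$.

\begin{lemma}\label{lem:cov}
Assumption~\ref{as:cov} holds, with explicit $\mu$ and $\hat\mu$, in each of the following cases.
\begin{itemize}
\item[(a)] $\mathscr L<\infty$ and $C=\max\{\mathcal N,K\}$, where $\mathcal N$ is the size of a $(\tau/\mathscr L)$-net of $X$. In this case every pair, including every deterministic one, is covered.
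\item[(b)] $\mathsf T(\cdot\,|\,x,u)\le C\mu$ for all $x,u$.
\item[(c)] $\mathscr L<\infty$, the set $X=[0,1]^n$ is divided into $\kappa^n$ equal cubes, and, for some $1\le d<n$ and all $x,u$, the last $n-d$ coordinates of $f(x,u,\varsigma)$ have a joint density at most $C_0$. Here
\[
C=C_0\max\big\{\lceil\sqrt d\,\mathscr L/\tau\rceil,\kappa\big\}^d .
\]
\item[(d)] $f(x,u,\varsigma)=\sat(f_0(x,u)+\sigma\varsigma)$, where $\varsigma$ is standard Gaussian in $\R^n$, the map $\sat:\R^n\to X$ and the constants $\sigma,\rho>0$ are known, and $\|f_0\|\le\rho\sigma$. Here
\[
C=1+\exp\Big(\rho^2/2+\rho\sqrt{2\ln(B/\tau)}\Big).
\]
\end{itemize}
\end{lemma}

Cases (b) and (d) allow $\mathscr L=\infty$. Case (d) contains the two classes of systems for which \cite[Appendix]{LSFZ23} computes Lipschitz constants, once their successors are mapped back into $X$.

\subsection{The Scenario Convex Program}
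Let $J=\lceil\log_2(B/\tau)\rceil$. For the \emph{levels} $j=0,\dots,J$, put
\[
t_j=2^j\tau,\qquad s_j=\frac{2^{-j}}{(j+1)(j+2)},\qquad N_j=\bigg\lceil\frac{6C}{s_j}+2\sqrt{\frac{CK}{s_j}}\,\bigg\rceil .
\]
Level $j$ is designed to detect violations of size $t_j$ that occur with probability $s_j$. Put also
\begin{gather*}
\bar N=\big\lceil6\big(c+\ln(1/\beta)\big)\big\rceil,\qquad
\Lambda=\ln\frac{\bar Nm\big(1+\sum_jN_j^2\big)}{\beta},\\
M_j=\big\lceil\Lambda\big(8\mathcal Q/t_j^2+B/t_j\big)\big\rceil .
\end{gather*}
Note that $\Lambda\ge2$. A \emph{scenario} consists of the following independent draws for every level $j$:
\begin{itemize}
\item $N_j$ states from $\mu$;
\item $N_j$ abstract states from $\lambda(\hat x)=\frac12\hat\mu(\hat x)+\frac1{2K}$;
\item $M_j$ fresh noise realizations.
\end{itemize}
Draw $\bar N$ independent scenarios. Let $\mathcal D_{ij}$ consist of all $N_j^2$ pairs of a state and an abstract state drawn at level $j$ of scenario $i$. Add $(a,\hat a)$ to every $\mathcal D_{i0}$. With the noise realizations $\varsigma^{ij}_z$ of that level, define
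\[
\bar g_2^{\,ij}(x,\hat x,u,\Phi)=\frac1{M_j}\sum_{z=1}^{M_j}\mathcal S_q\big(f(x,u,\varsigma_z^{ij}),\hat f(\hat x,u,\varsigma_z^{ij})\big)-\mathcal S_q(x,\hat x)-\psi .
\]
Our program is
\begin{equation}\label{SCP}
\text{SCP}:\ \left\{
\begin{array}{ll}
\min\limits_{\Phi\in\Theta,\ \Upsilon\in\R}&\Upsilon\\[1ex]
\text{s.t.}&\max\big\{g_1(x,\hat x,\Phi),\bar g_2^{\,ij}(x,\hat x,u,\Phi)\big\}\le\Upsilon+t_j/2\\[0.5ex]
&\text{for all } i,\ j,\ (x,\hat x)\in\mathcal D_{ij},\ u\in U.
\end{array}\right.
\end{equation}
Let $(\Phi^*,\Upsilon^*)$, with $\Phi^*=[\alpha^*;\psi^*;q^*]$, be its optimal solution of least norm. For each input and noise realization, $2N_j$ transitions serve all $N_j^2$ sampled pairs. This is the origin of the square root in our bound.

\section{Out-of-Sample Performance Guarantees}

We first show that the sampled pairs are likely to meet any set on which a pair satisfying \eqref{eq:dom} puts enough mass.

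\begin{lemma}\label{lem:hit}
Let $(y',\hat y')$ satisfy \eqref{eq:dom}, and let $A\subseteq X\times\hat X$ be a Borel set with $\PP\{(y',\hat y')\in A\}\ge s>0$. Draw $x_1,\dots,x_N$ from $\mu$ and $\hat x_1,\dots,\hat x_N$ from $\lambda$, all independently, where $N\ge6C/s+2\sqrt{CK/s}$. Then, with probability at least $1/2$, some pair $(x_i,\hat x_l)$ lies in $A$.
\end{lemma}

Consequently, a candidate that passes a fresh scenario with constant probability is already accurate on average.

\begin{lemma}\label{lem:detect}
Let Assumption~\ref{as:bound} hold. Suppose that a fixed $(\Phi,\Upsilon)\in\Theta\times\R$ satisfies all constraints generated by one scenario with probability at least $2/3$. Then $G_\Phi(a,\hat a)\le\Upsilon+\tau$, and every covered pair $(y,\hat y)$ satisfies
\[
\EE\big(G_\Phi(y,\hat y)-\Upsilon-\tau\big)^+\le3\tau .
\]
\end{lemma}

We can now state the main result. Its probabilities refer to the draw of the scenarios.

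\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:bound} hold, and let $\varepsilon_1\in(0,B]$ and $\beta\in(0,1)$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:cov}, the following implication holds with probability at least $1-\beta$. If
\begin{equation}\label{eq:test}
\Upsilon^*+\varepsilon_1\le0,
\end{equation}
then $\mathcal V_{\Phi^*}$ is a corrected SBF for $\Phi^*$, and $\mathcal V_{\Phi^*}(a,\hat a)=\mathcal S_{q^*}(a,\hat a)$.
\item[(ii)] If every deterministic pair is covered, then with probability at least $1-\beta$, condition \eqref{eq:test} implies that $\mathcal S_{q^*}$ itself is an SBF with constants $\alpha^*,\psi^*$.
\item[(iii)] With probability at least $1-\beta$, one has $\Upsilon^*\le\Upsilon_R^*$. On this event, \eqref{eq:test} holds whenever $\Upsilon_R^*+\varepsilon_1\le0$.
\item[(iv)] The number of transitions is at most
\begin{equation}\label{eq:count}
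2m\bar N\Lambda\,\big(7C+2\sqrt{CK}\big)\bigg(\frac{128\,\mathcal Q}{\tau^2}+\frac{(J+3)^3B}{\tau}\bigg).
\end{equation}
For $\mathcal Q\le B^2$, this is at most $mc\,(C+\sqrt{CK})B^2/\varepsilon_1^2$ times a fixed polynomial in $\ln\big(2mcCKB/(\beta\varepsilon_1)\big)$.
\end{itemize}
\end{theorem}

On the event in part (i), condition \eqref{eq:test} and Theorem~\ref{thm:close} give
\begin{equation}\label{eq:final}
\PP\Big\{\max_{0\le k\le\mathcal T}\|x(k)-\hat x(k)\|\ge\varepsilon\Big\}\le\frac{\mathcal S_{q^*}(a,\hat a)+\psi^*\mathcal T}{\alpha^*\varepsilon^2},
\end{equation}
simultaneously for all horizons, precisions and non-anticipating inputs. This is the same closeness formula as in \cite{LSFZ23}. The last two rows of Table~\ref{tab} follow from Lemma~\ref{lem:cov}(a) and (b), and the exponent $d+2$ follows from Lemma~\ref{lem:cov}(c).

\begin{remark}
The proof of \cite[Lemma 4.2]{LSFZ23} applies Chebyshev's inequality to one constraint and one coefficient vector, whereas its conclusion is needed for all constraints at a data-dependent solution. We do not rely on that lemma: our noise realizations are part of the scenarios, so scenario theory accounts for this dependence. Our comparisons use the sample sizes as stated in \cite{LSFZ23}.
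\end{remark}

\begin{remark}
The bound \eqref{eq:count} counts the transitions used to construct the SBF. Estimating the transition matrix of $\hat\Psi$ is a separate task \cite[Section 6]{LSFZ23}. The number of constraints in \eqref{SCP} is of order $m\bar N\sum_jN_j^2$, so the square-root saving concerns data and not computation.
\end{remark}

\section{Lower Bounds on the Number of Data}

In this section $\Theta=\{\Phi\}$ is a single point. A \emph{procedure} knows $X$, $U$, the partition, the template, $\Phi$, $\mu$ and all constants. It queries the simulator adaptively, possibly at random, and then accepts or rejects. We say that it \emph{certifies} a statement over a class of systems if, for every system in the class,
\begin{itemize}
\item it accepts with probability at most $\beta$ when the statement is false;
\item it accepts with probability at least $1-\beta$ when $\Upsilon_R^*+\varepsilon_1\le0$.
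\end{itemize}
By Theorem~\ref{thm:main}(i), (iii) and Lemma~\ref{lem:cov}(b), the test \eqref{eq:test} certifies the existence of a corrected SBF over the systems with $\mathsf T\le C\mu$. The next theorem shows that its cost is optimal up to logarithmic factors, jointly in $m$, $C$, $K$ and $\varepsilon_1$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $m\ge1$, $K\ge4$, $C\ge8$, $\varepsilon_1\in(0,1/6]$ and $\beta\in(0,1/10]$. Then there exist a finite set $X\subset[0,1]$, a partition with at most $K$ cells, a distribution $\mu$, and a template and $\Phi$ with $B=4$, for which the following holds. Every procedure that certifies the existence of a corrected SBF for $\Phi$, over the systems with $\mathsf T\le C\mu$, uses on some such system at least
\[
\frac{c_0\,m}{\varepsilon_1^2}\bigg(C\ln\frac1\beta+\sqrt{\frac{CK}{\ln(CK/\varepsilon_1)}}\,\bigg)
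\]
transitions in expectation.
\end{theorem}

A density bound alone does not improve the exponent of \cite{LSFZ23}. The correction is needed as well.

\begin{theorem}\label{thm:template}
Let $X=[0,1]^n$ with any partition, $\varepsilon_1\in(0,1/20]$ and $\beta\in(0,1/10]$. There exist a template and $\Phi$ with $B=2$ for which the following holds. Consider the systems whose transition densities are at most $5$ and for which $g_1,g_2$ are $5$-Lipschitz in $x$. Every procedure that certifies over this class that $\mathcal S_q$ itself is an SBF with constants $\alpha,\psi$ uses, on some system in the class, at least
\[
\frac{m\ln(1/\beta)}{32\,\varepsilon_1^2\,(40\varepsilon_1)^n}
\]
transitions in expectation.
\end{theorem}

\section{Case Study}

We compare the sample sizes analytically as the grid is refined. Let $X=[-1,1]^n$ and
\[
x(k+1)=\sat\big(f_0(x(k),\nu(k))+\sigma\varsigma(k)\big),
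\]
where $\sat$ is the Euclidean projection onto $X$ and the noise is standard Gaussian. The designer knows $\sigma$ and a bound $\|f_0\|\le\rho\sigma$. Suppose that, unknown to the designer, each $f_0(\cdot,u)$ is $\frac12$-Lipschitz.

For $\eta\in(0,1]$, divide $X$ into $K=\lceil2\sqrt n/\eta\rceil^n$ equal cubes, each of diameter at most $\eta$. Choose
\[
\mathcal S_q(x,\hat x)=\sum_{l=1}^nq_l(x_l-\hat x_l)^2+\eta^2,\qquad q\in[1,2]^n,
\]
with $\alpha=1$, $\psi=\frac73\eta^2$ and $\varepsilon_1=\eta^2$. One may take $B=16n$ and $\mathcal Q=B^2/16$. For $q=[1;\dots;1]$ and $s=\|x-\hat x\|$, we have $g_1=-\eta^2$ and
\[
g_2\le(s/2+\eta)^2-s^2-\tfrac73\eta^2\le-\eta^2 .
\]
Hence $\Upsilon_R^*+\varepsilon_1\le0$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:cov}(d), with probability at least $1-2\beta$ the test succeeds and \eqref{eq:final} is valid. For $a=\hat a$, its right-hand side is $(1+7\mathcal T/3)\eta^2/\varepsilon^2$.

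Now fix $n,m,\rho,\beta$ and let $\eta\to0$. Then $C=\eta^{-o(1)}$, and \eqref{eq:count} is $\eta^{-n/2-4-o(1)}$. With the same variance bound and a fixed Lipschitz constant, \cite{LSFZ23} prescribes order $\eta^{-2n}$ states and $\eta^{-4}$ noise realizations, hence $\eta^{-2n-4}$ transitions. For $n=10$, the exponent drops from $24$ to $9$.

\section{Discussion}

Under a known bound on the transition densities, a bounded template can be turned into an SBF at the Monte Carlo rate $\varepsilon_1^{-2}$, with a cost that grows only as the square root of the number of abstract states, up to logarithmic factors. The dimension still enters through $B$, $C$ and $K$, and $C$ can be exponential in $n$ when the noise is small. Theorem~\ref{thm:lower} shows that the dependence on $C$ and $K$ is unavoidable in general. That theorem concerns corrected SBFs in the sense of Definition~\ref{def:corr} and uses a specially designed template. It leaves open whether quadratic templates with additive noise admit a smaller dependence on $K$.

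\section{Appendix}

\noindent{\bf Proof of Lemma~\ref{lem:corr}.}
By \eqref{eq:V}, $G_\Phi+3\tau\le h_\Phi$. Hence $\alpha\|x-\hat x\|^2\le\mathcal S_q+G_\Phi\le\mathcal V_\Phi$, which is \eqref{sbf1}. Moreover,
\begin{align*}
\EE\,\mathcal V_\Phi\big(f(x,u,\varsigma),\hat f(\hat x,u,\varsigma)\big)
&\le\mathcal S_q(x,\hat x)+\psi+G_\Phi(x,\hat x)+3\tau\\
&\le\mathcal V_\Phi(x,\hat x)+\psi,
\end{align*}
which is \eqref{sbf2}. Finally, $h_\Phi\ge0$, and $h_\Phi=0$ wherever $G_\Phi\le-\varepsilon_1=-4\tau$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:cov}.}
Let $(y,\hat y)$ be the pair to be covered.

(a) Let $\mu$ be uniform on the net and $\hat\mu$ uniform on $\hat X$. Take a nearest net point to $y$ as $y'$, and take $\hat y'=\hat y$. Every distribution on a set of at most $C$ points is at most $C$ times the uniform one.

(b) Take $\hat\mu=\mu\circ\Pi^{-1}$ and $(y',\hat y')=(y,\hat y)$.

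(c) Put $k=\lceil\sqrt d\,\mathscr L/\tau\rceil$ and divide $[0,1]$ into $k$ equal intervals. Obtain $y'$ by rounding each of the first $d$ coordinates of $y$ to the midpoint of its interval. Then $\mathscr L\|y-y'\|\le\tau$. Let $\mu$ be the product of the uniform distribution on the $k^d$ grid points and Lebesgue measure on $[0,1]^{n-d}$. The density bound gives $\operatorname{law}(y')\le C_0k^d\mu$. It also shows that each cell is reached with probability at most $C_0\kappa^{d-n}=C_0\kappa^d/K$. So we may take $\hat y'=\hat y$ and $\hat\mu$ uniform.

(d) Let $\mu_0$ be the law of $\sigma\varsigma$, and put $\mu=\mu_0\circ\sat^{-1}$ and $\hat\mu=\mu\circ\Pi^{-1}$. Write $v=f_0(x,u)+\sigma\varsigma$ and $e=f_0(x,u)/\sigma$. The density $\varrho$ of the law of $v$ with respect to $\mu_0$ satisfies
\[
\ln\varrho(v)=\|e\|^2/2+\langle e,\varsigma\rangle .
\]
Since $\|e\|\le\rho$, the Gaussian tail bound gives $\PP\{\varrho(v)>C-1\}\le\tau/B$. Set $v'=v$ if $\varrho(v)\le C-1$, and otherwise draw $v'$ afresh from $\mu_0$. Then $\operatorname{law}(v')\le C\mu_0$ and $\PP\{v\ne v'\}\le\tau/B$. Take $y'=\sat(v')$. The same construction from $\hat x$, followed by $\Pi$, gives $\hat y'$. \hfill$\blacksquare$

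\medskip
\noindent{\bf Proof of Lemma~\ref{lem:hit}.}
Restrict the law of $(y',\hat y')$ to $A$ and scale it down to total mass $s$. By \eqref{eq:dom}, the resulting measure has a density $w(x,\hat x)$ with respect to the product of $\mu$ and counting measure. We can choose $w\ge0$ vanishing outside $A$ and such that
\[
\sum_{\hat x}w(x,\hat x)\le C,\qquad\int w(x,\hat x)\,\mu(dx)\le C\hat\mu(\hat x).
\]
Put $v(x,\hat x)=w(x,\hat x)/\lambda(\hat x)$. Since $\lambda\ge\hat\mu/2$ and $\lambda\ge1/(2K)$, we have $v\le2CK$ and
\[
v_1(x):=\sum_{\hat x}v(x,\hat x)\lambda(\hat x)\le C,\qquad v_2(\hat x):=\int v(x,\hat x)\,\mu(dx)\le2C .
\]
Each of $v,v_1,v_2$ has mean $s$ under $\mu\otimes\lambda$.

Let $Z=N^{-2}\sum_{i,l}v(x_i,\hat x_l)$, so that $\EE Z=s$. Expand $Z^2$ and group the terms according to which indices coincide. This gives
\[
\EE Z^2\le s^2+\frac{\EE v_1^2+\EE v_2^2}{N}+\frac{\EE v^2}{N^2}\le s^2+\frac{3Cs}{N}+\frac{2CKs}{N^2}\le2s^2 .
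\]
By the Cauchy--Schwarz inequality, $\PP\{Z>0\}\ge(\EE Z)^2/\EE Z^2\ge1/2$. If $Z>0$, some sampled pair lies in $A$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:detect}.}
Put $A_j=\{G_\Phi>\Upsilon+t_j\}$. Condition on the states of a scenario, and suppose that one of its level-$j$ pairs lies in $A_j$. Fix such a pair. If $g_1>\Upsilon+t_j$ there, a constraint is violated. Otherwise $g_2>\Upsilon+t_j$ for some input. The corresponding constraint can then hold only if the empirical mean deviates from its expectation by more than $t_j/2$. The noise is independent of the states and $M_j\ge16\mathcal Q/t_j^2$, so Chebyshev's inequality bounds this probability by $1/4$. In both cases, a constraint is violated with conditional probability at least $3/4$.

The pair $(a,\hat a)$ is always present at level $0$, so it cannot lie in $A_0$. This is the first claim.

Next, let $(y',\hat y')$ satisfy \eqref{eq:dom}. If $\PP\{(y',\hat y')\in A_j\}\ge s_j$ for some $j$, Lemma~\ref{lem:hit} would give a violation probability of at least $\frac12\cdot\frac34>\frac13$. Therefore
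\begin{equation}\label{eq:tail}
\PP\{G_\Phi(y',\hat y')-\Upsilon>t_j\}<s_j,\qquad j=0,\dots,J.
\end{equation}
By Assumption~\ref{as:bound}, $g_1$ and $g_2$ have oscillation at most $B$, and hence so does $G_\Phi$. With the first claim, this gives $G_\Phi-\Upsilon\le\tau+B\le t_{J+1}$ everywhere. So $h=(G_\Phi-\Upsilon-\tau)^+$ takes values in $[0,B]$, and \eqref{eq:tail} yields
\[
\EE\,h(y',\hat y')=\sum_{j=0}^J\int_{t_j}^{t_{j+1}}\PP\{G_\Phi(y',\hat y')-\Upsilon>t\}\,dt\le\sum_{j=0}^Jt_js_j\le\tau .
\]
Finally, for a covered pair and its coupling,
\[
h(y,\hat y)\le h(y',\hat y')+\min\{B,\mathscr L\|y-y'\|\}+B\,\mathbf 1\{\hat y\ne\hat y'\}.
\]
Take expectations and use \eqref{eq:near}. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
We use the following theorem of Campi and Garatti \cite[Section 2]{CG08}. Minimize a linear cost over a compact convex subset of $\R^c$, subject to $\bar N\ge c$ i.i.d.\ closed convex constraints, with ties broken by least norm. Suppose that the feasible set always has non-empty interior. Then the probability of obtaining a solution that violates a fresh constraint with probability greater than $\epsilon$ is at most
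\[
\sum_{i=0}^{c-1}\binom{\bar N}{i}\epsilon^i(1-\epsilon)^{\bar N-i}.
\]

Regard all inequalities of one scenario as a single closed convex constraint, and work in the affine hull of $\Theta\times\R$. The functions $g_1,\bar g_2^{\,ij}$ are uniformly bounded. So $\Upsilon$ can be confined to a fixed compact interval without changing the solution, and all points with $\Upsilon$ near its upper end are feasible. The theorem thus applies. For $\epsilon=1/3$, the sum is at most
\[
2^c\sum_{i=0}^{\bar N}\binom{\bar N}{i}\Big(\frac16\Big)^i\Big(\frac23\Big)^{\bar N-i}=2^c\Big(\frac56\Big)^{\bar N}\le e^{c-\bar N/6}\le\beta .
\]
Hence, with probability at least $1-\beta$, Lemma~\ref{lem:detect} applies to $(\Phi^*,\Upsilon^*)$. Work on this event and suppose that \eqref{eq:test} holds. Then $3\tau\le-\Upsilon^*-\tau$, so $h_{\Phi^*}\le(G_{\Phi^*}-\Upsilon^*-\tau)^+$. Consequently,
\begin{equation}\label{eq:key}
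h_{\Phi^*}(a,\hat a)=0,\qquad\EE\,h_{\Phi^*}(y,\hat y)\le3\tau\quad\text{for every covered pair}.
\end{equation}

(i) Apply \eqref{eq:key} to the successor pairs and use Lemma~\ref{lem:corr}.

(ii) Apply \eqref{eq:key} to deterministic pairs. This gives $h_{\Phi^*}\le3\tau$, that is, $G_{\Phi^*}\le0$, everywhere.

(iii) The map $\Phi\mapsto\sup G_\Phi$ is lower semicontinuous on the compact set $\Theta$, so the RCP has a minimizer $\Phi_R$. It does not depend on the data. Condition on all sampled states. For each constraint at level $j$, evaluated at $\Phi_R$, Bernstein's inequality gives
\[
\PP\{\bar g_2^{\,ij}-g_2>t_j/2\}\le\exp\bigg(-\frac{M_jt_j^2}{8\mathcal Q+\frac23Bt_j}\bigg)\le e^{-\Lambda}.
\]
There are at most $\bar Nm(1+\sum_jN_j^2)=\beta e^\Lambda$ such constraints. So $(\Phi_R,\Upsilon_R^*)$ is feasible for \eqref{SCP} with probability at least $1-\beta$.

(iv) At most $2m\bar N\sum_j(N_j+1)M_j$ transitions are used. Since $C/s_j\ge2$, $t_j\le2B$ and $\Lambda\ge2$,
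\[
N_j+1\le\frac{7C+2\sqrt{CK}}{s_j},\qquad M_j\le\Lambda\Big(\frac{8\mathcal Q}{t_j^2}+\frac{2B}{t_j}\Big).
\]
Now \eqref{eq:count} follows from $\sum_{j\ge0}(j+1)(j+2)2^{-j}=16$ and $\sum_{j\le J}(j+1)(j+2)\le(J+3)^3/3$. The last assertion follows from the definitions of $\bar N$, $\Lambda$ and $J$. \hfill$\blacksquare$

\medskip
The two remaining proofs use the chain rule for the Kullback--Leibler divergence along adaptive queries, as is customary in bandit lower bounds \cite{KCG16}. They also use the standard inequalities
\begin{align}
\KL(P\|P')&\ge P(E)\ln\frac1{P'(E)}-\ln2,\label{eq:kl}\\
|P(E)-P'(E)|&\le\sqrt{\KL(P\|P')/2},\label{eq:pinsker}
\end{align}
valid for every event $E$. If $P$ is the law of a fair sign and $P'$ that of a sign with mean $\pm\theta$, where $0\le\theta\le1/2$, then $\KL(P\|P')=-\frac12\ln(1-\theta^2)\le\theta^2$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
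Put $k=\lfloor(K-1)/3\rfloor\ge K/6$, $p=4/C\le1/2$ and $\theta=3\varepsilon_1\le1/2$, and define
\[
L=\ln\frac{20k^2}{p\theta^2},\qquad T_1=\frac{\ln(1/\beta)}{5p\theta^2},\qquad T_2=\frac1{100\,\theta^2}\sqrt{\frac k{pL}} .
\]
We construct a system $\Psi_0$ on which every certifying procedure makes, in expectation, more than $\max\{T_1,T_2\}/10$ queries with \emph{each} input. Since $1\le L\le2\ln(CK/\varepsilon_1)$, this proves the theorem.

\smallskip
\emph{Step 1: states and template.}
Let $H$ be a large multiple of $k$, to be fixed in Step 3. Let $Y=\{\pm e_1,\dots,\pm e_k\}\subset\R^k$ be the signed unit vectors, and let $W=\{-1,1\}^k$. The set $X$, identified with a subset of $[0,1]$, consists of
\begin{itemize}
\item a \emph{start} state $o$;
\item $k$ \emph{keys} $j=1,\dots,k$;
\item a set $\mathcal I$ of $H$ \emph{probes}, split into equal groups $\mathcal I_1,\dots,\mathcal I_k$;
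\item the \emph{terminal} states $Y\times W$.
\end{itemize}
The $3k+1$ cells are $\{o\}$, the sets $\{j\}\cup\mathcal I_j$ with representative $j$, and the sets $\{y\}\times W$ with arbitrary representatives. Let $\mu$ be the average of the uniform distributions on $\mathcal I$ and on $Y\times W$. Take $\alpha=1$, $\psi=\varepsilon_1$ and
\[
\mathcal S_q(x,\hat x)=
\begin{cases}
3+\langle w,\hat y\rangle&\text{if $x=(y,w)$ and $\hat x=(\hat y,\hat w)$ are terminal},\\
3&\text{otherwise}.
\end{cases}
\]
Then $\mathcal S_q\in[2,4]$, so $B=4$ is admissible and $g_1\le-1$.

\smallskip
\emph{Step 2: the system $\Psi_0$.}
The noise has an independent component for each input. A component consists of the following independent, uniformly distributed objects: a signed permutation matrix $\gamma$ of size $k$, a probe $\bar\imath$, a terminal state $(\bar y,\bar w)$, a sign $\xi_j$ for each key, and a vector $w_i\in W$ for each probe. The transitions are
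\[
o\mapsto\bar\imath,\qquad j\mapsto(\xi_j\gamma e_j,\bar w),\qquad i\mapsto(\bar y,\gamma w_i),\qquad(y,w)\mapsto(\gamma y,\gamma w).
\]
The first three successors are uniform on $\mathcal I$ or on $Y\times W$. The last is uniform on the half of $Y\times W$ where the inner product equals $\langle w,y\rangle$. Hence $\mathsf T\le4\mu\le C\mu$.

If $x$ and $\hat x$ are both terminal, a transition preserves $\mathcal S_q$. If one of them is $o$, then $\mathcal S_q=3$ before and after the transition. In all other cases, $\mathcal S_q=3$ before the transition, and afterwards it equals $3$ plus a fair sign. Thus $g_2\equiv-\varepsilon_1$ and $\Upsilon_R^*=-\varepsilon_1$. So the procedure accepts $\Psi_0$ with probability at least $1-\beta$.

\smallskip
\emph{Step 3: systems with no corrected SBF.}
Fix an input $u$. For a map $\pi:\mathcal I\to\{0,1,\dots,k\}$, obtain $\Psi_\pi$ from $\Psi_0$ by changing only the noise component of $u$, as follows. Whenever $\pi(i)=j\ge1$, set the $j$th coordinate $w_i(j)$ equal to $\xi_j\zeta_i$, where the $\zeta_i$ are further independent signs with mean $\theta$. Each $w_i$ remains uniform, so the kernel $\mathsf T$ does not change.

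Call $\pi$ \emph{balanced} if $|\pi^{-1}(j)|\ge pH/(2k)+1$ for every key $j$. For a balanced $\pi$ and a probe $i_\star$, obtain $\Psi_{\pi,i_\star}$ by one more change. Under input $u$, the state $i_\star$ moves to a uniform element of $\pi^{-1}(\Pi(\bar\imath))\setminus\{i_\star\}$, chosen with an extra independent noise variable. The key $\Pi(\bar\imath)$ is uniform, so each probe $i$ is reached with probability at most $2/(pH)=C\mu(\{i\})$. Hence $\Psi_{\pi,i_\star}$ is in the class.

Start this system and its MDP at $(i_\star,o)$ and apply $u$ twice. The first step leads to a pair $(i,j)$ with $\pi(i)=j$ and $i\ne i_\star$. After the second, $\mathcal S_q=3+\xi_jw_i(j)$ has mean $3+\theta$. On the other hand, $G_\Phi(i_\star,o)=-\varepsilon_1$, because the abstract successor of $o$ is a key under every input. A corrected SBF would therefore equal $3$ at $(i_\star,o)$. Two applications of \eqref{sbf2} would then give $3+\theta\le3+2\varepsilon_1$, which is false. So $\Psi_{\pi,i_\star}$ is accepted with probability at most $\beta$.

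Choose the $\pi(i)$ independently, equal to $0$ with probability $1-p$ and to each key with probability $p/k$. By the law of large numbers, we can fix $H$ so large that
\begin{equation}\label{eq:H}
\PP\{\pi\text{ is not balanced}\}+\max\{T_1,T_2\}/H\le\beta .
\end{equation}

\smallskip
\emph{Step 4: reduction to a testing problem.}
Write $\xi_{jz}$ and $w_{iz}$ for the variables of input $u$ in the $z$th noise realization. All other noise variables are independent of these and have the same law in $\Psi_0$ and in every $\Psi_\pi$. We regard them as internal randomness of the procedure. In these systems, a query at key $j$ with input $u$ then reveals exactly $\xi_{jz}$, a query at probe $i$ with input $u$ reveals exactly $w_{iz}$, and other queries reveal nothing. From now on, ``query'' refers to these two kinds, and repeated queries are ignored.

Let $T\in\{T_1,T_2\}$, and suppose for a contradiction that the expected number of queries on $\Psi_0$ is at most $T/10$. Modify the procedure so that it stops and rejects rather than exceed $T$ queries, and let $E$ be the event that it accepts. Let $P_0$ and $P_\pi$ be the laws of its run on $\Psi_0$ and $\Psi_\pi$, and let $\bar P$ be the mixture of the $P_\pi$ over the random $\pi$. Markov's inequality gives $P_0(E)\ge1-\beta-0.1$.

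The runs on $\Psi_\pi$ and $\Psi_{\pi,i_\star}$ coincide until $i_\star$ is queried. For balanced $\pi$, this gives
\[
P_\pi(E)\le\beta+P_\pi\{i_\star\text{ is queried}\}.
\]
Averaging over $i_\star$ yields $P_\pi(E)\le\beta+T/H$. With \eqref{eq:H}, we obtain
\begin{equation}\label{eq:gap}
P_0(E)\ge0.8,\qquad\bar P(E)\le2\beta\le0.2 .
\end{equation}

\smallskip
\emph{Step 5: the case $T=T_1$.}
Add all $\xi_{jz}$ to the record of the run at its start; the procedure does not use this extra information. A query at probe $i$ contributes at most $\theta^2$ to $\KL(P_0\|P_\pi)$ if $\pi(i)\ne0$, and nothing otherwise. Under $P_0$ the run does not depend on $\pi$. By convexity,
\[
\KL(P_0\|\bar P)\le p\theta^2T_1=\tfrac15\ln(1/\beta).
\]
But \eqref{eq:kl}, \eqref{eq:gap} and $\beta\le0.1$ give
\[
\KL(P_0\|\bar P)\ge0.8\ln\frac1{2\beta}-\ln2\ge\tfrac14\ln(1/\beta),
\]
a contradiction.

\smallskip
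\emph{Step 6: the case $T=T_2$, early queries.}
Put $M=\lfloor1/(5\theta^2L)\rfloor$. The first $M$ queries at each probe are called \emph{early}, and the remaining queries at that probe are called \emph{late}. Let $P_\pi'$ be the law of the run in which key queries and early queries are answered as in $\Psi_\pi$, while late queries receive independent uniform vectors. Let $\bar P'$ be the mixture over $\pi$.

Again include all $\xi_{jz}$ in the record. At any moment of the run, define
\[
\ell_{ij}=\prod_z\big(1+\theta\,\xi_{jz}w_{iz}(j)\big),\qquad Z_i=1-p+\frac pk\sum_{j=1}^k\ell_{ij}\ge\frac12,
\]
where the product runs over the early queries made so far at probe $i$. With $\ell_{i0}=1$, the likelihood ratios are
\begin{equation}\label{eq:lr}
\frac{dP'_\pi}{dP_0}=\prod_{i}\ell_{i\pi(i)},\qquad\frac{d\bar P'}{dP_0}=\prod_iZ_i .
\end{equation}

Let $\mathcal G$ be the event that no $\ell_{ij}$ ever exceeds $2$. It is certain if $M=0$. Otherwise, under $P_0$, the process $\ln\ell_{ij}$ is at most $\theta$ times a simple random walk of at most $M$ steps, started at the first query of $i$. At most $T$ probes are queried. The maximal form of Hoeffding's inequality and a union bound give
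\[
P_0(\mathcal G^c)\le kT\exp\Big(-\frac{(\ln2)^2}{2\theta^2M}\Big)\le kTe^{-L}\le0.05 .
\]

Stop the record as soon as some $\ell_{ij}$ exceeds $2$. Up to that time, an early query at probe $i$ changes $Z_i$ by
\[
\frac{p\theta}k\sum_j\ell_{ij}\,\xi_{jz}w_{iz}(j)
\]
and leaves the other $Z_{i'}$ unchanged. Under $P_0$, the coordinates of $w_{iz}$ are fresh independent fair signs. So this increment has conditional mean zero and conditional variance at most $4p^2\theta^2/k$. Since $-\ln Z\le-(Z-1)+(Z-1)^2$ for $Z\ge1/2$, the stopped records satisfy
\[
\KL(P_0\|\bar P')\le\sum_i\EE_{P_0}(Z_i-1)^2\le\frac{4p^2\theta^2T}k\le\frac1{50}.
\]
The event $E\cap\mathcal G$ is determined by the stopped record. By \eqref{eq:pinsker} and \eqref{eq:gap},
\begin{equation}\label{eq:early}
\bar P'(E\cap\mathcal G)\ge0.8-0.05-0.1=0.65 .
\end{equation}

\smallskip
\emph{Step 7: the case $T=T_2$, late queries.}
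Give a query at key $j$ the \emph{label} $j$, and a query at probe $i$ the label $\pi(i)$. Call a late query \emph{exposed} if its label is non-zero and some other query has the same label and the same realization index $z$. Let $F$ be the number of exposed queries. It depends on $\pi$ and on the run, and we view $\bar P'$ and $\bar P$ as joint laws of the two.

By \eqref{eq:lr}, under $\bar P'$ and given the full record of Step 6, the $\pi(i)$ are independent. On $\mathcal G$, each of them equals a given key $j$ with conditional probability $p\ell_{ij}/(kZ_i)\le4p/k$.

Count the pairs consisting of a probe $i$ that has a late query, and a query not at $i$ whose label equals $\pi(i)\ne0$. Each exposed query yields such a pair, and the pair determines both its probe and its index $z$. So $F$ is at most the number of these pairs. At most $T/(M+1)\le5\theta^2LT$ probes have a late query. Therefore
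\[
\EE_{\bar P'}\big[F\,\mathbf 1_{\mathcal G}\big]\le5\theta^2LT\cdot T\cdot\frac{4p}k=\frac1{500\,\theta^2}.
\]
Put $F_0=1/(50\theta^2)$. Markov's inequality and \eqref{eq:early} give
\begin{equation}\label{eq:late}
\bar P'\big(E\cap\{F\le F_0\}\big)\ge0.55 .
\end{equation}

It remains to compare $P'_\pi$ with $P_\pi$ for a fixed $\pi$. We now use a different record, in which the $\xi_{jz}$ are not listed at the start. Group the queries with non-zero label by their label $j$ and index $z$. Add $\xi_{jz}$ to the record just before the second query of its group is answered, unless it is already known. Under both laws, the hidden variables of different groups are independent. The contributions to $\KL(P_\pi'\|P_\pi)$ are as follows.
\begin{itemize}
\item Answers with label $0$, and the first answer in each group, are uniform under both laws and contribute nothing.
\item The disclosure of $\xi_{jz}$ contributes nothing if the first query of the group was early. It contributes at most $\theta^2$ if that query was late, and that query has then just become exposed.
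\item Once $\xi_{jz}$ is recorded, key queries and early queries of the group contribute nothing. Each further late query is exposed and contributes at most $\theta^2$.
\end{itemize}
Thus each exposed query accounts for at most $\theta^2$, and nothing else contributes.

The running number of exposed queries is non-decreasing, and its next value is known before the next answer. Stop the record before any query that would raise it above $F_0$. The stopped records satisfy $\KL(P_\pi'\|P_\pi)\le\theta^2F_0=1/50$, and they determine the event $E\cap\{F\le F_0\}$. By \eqref{eq:pinsker},
\[
P_\pi(E)\ge P_\pi'\big(E\cap\{F\le F_0\}\big)-0.1 .
\]
Averaging over $\pi$ and using \eqref{eq:late} gives $\bar P(E)\ge0.45$. This contradicts \eqref{eq:gap}. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:template}.}
Let $\phi$ equal $0$ on $[0,\frac15]$, $\frac12$ on $[\frac25,\frac35]$ and $1$ on $[\frac45,1]$, and let it be linear in between. Take $\alpha=1/n$, $\psi=\varepsilon_1$ and $\mathcal S_q(x,\hat x)=2+\phi(x_1)$. Then $B=2$ is admissible, $g_1\le-1$, and $g_1$ is $5$-Lipschitz.

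Put $\theta=2\varepsilon_1\le1/10$. The slab $\{\frac25\le x_1\le\frac35\}$ contains at least $(20\theta)^{-n}$ disjoint open cubes $D$ of side $2\theta$. For a cube with center $x_D$, put $\chi_D(x)=(1-\|x-x_D\|_\infty/\theta)^+$.

The noise contains an independent bit $\zeta_{D,u}$ for every cube and input, together with independent auxiliary variables. From $x$ under input $u$, first generate a bit as follows. If $x$ lies in a cube $D$, use $\zeta_{D,u}$ with probability $\chi_D(x)$. In all remaining cases, use an auxiliary bit with mean $\phi(x_1)$. The successor is uniform on $\{x_1\ge\frac45\}$ if the bit is $1$, and uniform on $\{x_1\le\frac15\}$ otherwise. Its density is at most $5$.

In the system $\Psi_0$, all $\zeta_{D,u}$ are fair. Then $g_2\equiv-\varepsilon_1$, so $\Psi_0$ is accepted with probability at least $1-\beta$. In the system $\Psi_{D,u}$, the single bit $\zeta_{D,u}$ has mean $\frac12+\theta$ instead. For input $u$, one then has $g_2=\theta\chi_D(x)-\varepsilon_1$, which is $1$-Lipschitz and positive at $x_D$. So $\Psi_{D,u}$ is in the class and is accepted with probability at most $\beta$.

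We may assume that the expected total number of queries on $\Psi_0$ is finite. Let $T_{D,u}$ be the number of queries in $D$ with input $u$. Given all other noise variables, only these queries depend on the altered bit, and each reveals at most one realization of it. The chain rule and \eqref{eq:kl} give
\[
4\theta^2\,\EE_{\Psi_0}T_{D,u}\ge(1-\beta)\ln(1/\beta)-\ln2\ge\tfrac12\ln(1/\beta).
\]
Summing over all cubes and inputs proves the theorem. \hfill$\blacksquare$

\end{document}
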